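\documentclass[12pt,onecolumn]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\title{\LARGE \bf How Risk Aversion Selects a Nash Equilibrium:\\
A Short Proof for Symmetric Players with Exponential Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coordination game may have a continuum of Nash equilibria when its players maximize expected outcomes, and only one when they are sensitive to risk. Krishnan, Le Cadre and Bu\v si\'c proved this for a quadratic aggregative game with a random cost. If the players are symmetric, face a common price and share an exponential value function, then the equilibrium is unique, and all players deviate equally from their targets. We give a simpler proof of their theorem. Once each player is given an independent copy of the randomness, all players are seen to minimize a single function, which is symmetric and strictly convex. No derivative is computed and no equilibrium equation is solved. The proof covers unconstrained strategies, as the original does, and it also gives uniqueness on arbitrary compact intervals. There, equal deviations hold if the equilibrium is interior, and may fail otherwise.
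\end{abstract}

\section{Introduction}

Games with a collective target describe agents who care about the sum of their actions, such as consumers whose purchases of electricity should match a total demand. If these agents only look at expected outcomes, the equilibrium conditions may determine the total and leave its division open. Human agents also react to the risk that they bear, and prospect theory (PT)~\cite{kt,tk} models this reaction through a value function applied to outcomes. A division of the total is also a division of the risk. Hence the PT game can have far fewer equilibria than its counterpart in expected utility theory (EUT).

Krishnan, Le Cadre and Bu\v si\'c~\cite[Theorem 5]{klb} established an extreme case of this effect. In their aggregative game, symmetric players with a common price and a common exponential value function have exactly one equilibrium, at which the deviation from the collective target is shared equally. This note derives their theorem from the convexity of the exponential function.

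\textit{Literature Review}:
The proof in~\cite{klb} rewrites the first order conditions as a fixed point equation, in which each player sees a reweighted distribution of the randomness. The mean of that distribution is a quotient of exponential sums. Its derivative is computed and recognized as a variance, and the resulting monotonicity reduces the system to a scalar equation with one root. We know of no other proof in the literature. In~\cite{mm} and~\cite{global}, potential functions are used for a different PT model, in which the value function acts only on an individual reward, so that utilities are additively separable. Uniqueness is obtained in~\cite{mm} by adding a strongly concave regularizer.

Our tools are classical. In~\cite{ms}, an ordinal potential for a Cournot game is built by multiplying a factor common to all players by every player's own factor, and we borrow this construction. It applies here because deterministic payments factor out of an exponential utility~\cite{pratt}. In~\cite{neyman}, equilibria of games with a smooth concave potential are shown to maximize the potential; we include the one-line argument for the case that we need. What we add is the potential for the game of~\cite{klb}, written with independent copies so that its strict convexity requires no calculation.

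\textit{Our Contributions}:
\begin{enumerate}
\item We give a short, self-contained proof of~\cite[Theorem 5]{klb}, under the same assumptions of symmetric players, a common price and a common exponential value function.
\item Under these assumptions, the same proof gives existence and uniqueness when compact strategy constraints are binding. The first order conditions of~\cite{klb} do not cover that case.
\end{enumerate}

\textit{Notation}:
We write $\one$ for the all-ones vector and $\overline d=\frac1N\sum_{j=1}^N d_j$ for the average of $\dd\in\R^N$. Deleting coordinate $i$ from $\x$ leaves $\x_{-i}$. The partial derivative in coordinate $i$ is $\partial_i$.

\section{Overview of Prospect Theory}

A \emph{prospect} is a random outcome $Z$ with finitely many values. In the terminology of~\cite{klb}, an EUT agent ranks prospects by $\E[Z]$, and a PT agent ranks them by $\E[v(Z)]$, where the \emph{value function} $v$ is increasing and differentiable. General prospect theory also distorts probabilities, but the game of~\cite{klb} does not. A concave $v$ expresses risk aversion. The case of interest here is
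\begin{align}\label{eq:v}
v(z)=1-e^{-\lambda z},\qquad \lambda>0.
\end{align}

\section{Game Theoretic Framework}

We recall the model of~\cite{klb}. A coordinator announces prices $\p\in\R^N$, which stay fixed throughout. Player $i\in\{1,\dots,N\}$ has a target $y_i$ and chooses $x_i\in\mathcal X_i$. Let $\mathcal X=\prod_i\mathcal X_i$. The model of~\cite{klb} is stated with compact strategy sets, while its theorem is proved by unconstrained optimization. We therefore allow both cases: either every $\mathcal X_i$ is a nonempty compact interval, or $\mathcal X=\R^N$.

The random variable $\xi$ takes finitely many values, each with positive probability. It has mean $\overline\xi$ and positive variance, so it is not constant. The outcome of player $i$ is
$$
J_i(\x,\xi)=-a_i\Big(\frac1N\sum_{j=1}^N(x_j-y_j)\Big)^2+b_i-p_ix_i-(y_i-x_i)\xi,
$$
with $a_i>0$ and $b_i\ge0$. In terms of the deviations $\dd=\y-\x$, which range over $\mathcal D=\y-\mathcal X$, this reads
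\begin{align}\label{eq:J}
J_i(\x,\xi)=b_i-p_iy_i-a_i\overline d^{\,2}-(\xi-p_i)d_i.
\end{align}

\subsection{The EUT Game Model}

The EUT utilities are $\overline J_i(\x)=\E[J_i(\x,\xi)]$. They are concave, so the unconstrained equilibria are the solutions of
\begin{align}\label{eq:EUT}
\partial_i\overline J_i(\x)=\frac{2a_i}{N}\,\overline d+\overline\xi-p_i=0,\qquad i=1,\dots,N.
\end{align}
If $a_i=a$ and $p_i=p$ for all $i$, these solutions form a hyperplane, which is uncountable for $N\ge2$.

\subsection{The PT Game Model}

Given value functions $v_i$, the PT utilities are $\widetilde J_i(\x)=\E[v_i(J_i(\x,\xi))]$.

\begin{defn}
A point $\x^*\in\mathcal X$ is a Nash equilibrium of the PT game if, for each $i$, the strategy $x_i^*$ maximizes $\widetilde J_i(\cdot,\x^*_{-i})$ over $\mathcal X_i$.
\end{defn}

\section{The PT Game: Uniqueness and Structure of the Equilibrium}

The following result contains~\cite[Theorem 5]{klb}. The targets $y_i$ and the constants $b_i$ may differ between players.

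\begin{thm}\label{thm:main}
Suppose that $a_i=a$, $p_i=p\in\R$ and $v_i$ is given by \eqref{eq:v}, for all $i$. Then the PT game has exactly one Nash equilibrium $\x^*$. If $\mathcal X=\R^N$, or more generally if $\x^*$ is interior to $\mathcal X$, then $x_i^*-y_i=x_1^*-y_1$ for all $i$.
\end{thm}

\begin{proof}
Let $\xi^{(1)},\dots,\xi^{(N)}$ be independent copies of $\xi$. For $\dd\in\R^N$, define
$$
H(\dd)=\E\big[e^{\lambda Q(\dd)}\big],\qquad
Q(\dd)=a\overline d^{\,2}+\sum_{j=1}^N(\xi^{(j)}-p)\,d_j .
$$
The expectation is a finite sum, so $H$ is smooth.

\emph{$H$ is strictly convex.} If $d_k\ne d_k'$, then changing the value of $\xi^{(k)}$ alone changes $Q(\dd)-Q(\dd')$, so $Q(\dd)\ne Q(\dd')$ with positive probability. Since $Q$ is convex, and the exponential is increasing and strictly convex, for $0<\theta<1$ we have
$$
H(\theta\dd+(1-\theta)\dd')\le \E\big[e^{\lambda(\theta Q(\dd)+(1-\theta)Q(\dd'))}\big]<\theta H(\dd)+(1-\theta)H(\dd').
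$$

\emph{The equilibria are the minimizers of $H$.} By independence and \eqref{eq:J},
\begin{align}\label{eq:factor}
H(\dd)=\big(1-\widetilde J_i(\x)\big)\cdot e^{\lambda(b_i-py_i)}\prod_{j\ne i}\E\big[e^{\lambda(\xi-p)d_j}\big].
\end{align}
The factor after the dot is positive and does not involve $d_i$. Thus $\x$ is an equilibrium if and only if $\dd$ minimizes $H$ on $\mathcal D$ in each coordinate separately. Such a point minimizes $H$ on all of $\mathcal D$: for $\dd'\in\mathcal D$, convexity gives $H(\dd')-H(\dd)\ge\sum_i\partial_iH(\dd)(d_i'-d_i)$, and each term is nonnegative. So there is at most one equilibrium, and exactly one if $\mathcal X$ is compact.

\emph{The minimum over $\R^N$ is attained on the diagonal.} As $H$ is convex and symmetric, averaging over the permutations of the coordinates gives $H(\overline d\,\one)\le H(\dd)$. Also $H(t\one)\to\infty$ as $|t|\to\infty$, because $Q(t\one)$ is a quadratic in $t$ with leading coefficient $a>0$. Hence $H$ attains its minimum over $\R^N$ at some point $\beta\one$, and $\x^*=\y-\beta\one$ when $\mathcal X=\R^N$. For compact $\mathcal X$, an interior equilibrium gives a local, hence global, minimum of $H$ on $\R^N$, so again $\x^*=\y-\beta\one$.
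\end{proof}

\textit{The Role of the Independent Copies}:
By \eqref{eq:factor}, $-H$ is an ordinal potential in the sense of~\cite{ms}. The usual way to handle exponential utilities is to take logarithms and work with certainty equivalents. One must then prove that $t\mapsto\log\E[e^{\lambda t\xi}]$ is strictly convex, which is the content of the variance computation in~\cite{klb}. Independent copies remove this step, because they turn the product of expectations into an average of exponentials of convex functions. The copies are only a device of the proof, and the randomness in the game remains common to all players.

\textit{Binding Constraints}:
The equilibrium corresponds to the unique minimizer of $H$ on $\mathcal D$. The deviations are therefore also equal whenever $\y-\beta\one\in\mathcal X$, and, by symmetry, whenever the intervals $y_i-\mathcal X_i$ coincide. Some such condition is necessary, and one is implicit in~\cite{klb}, where equilibria are identified with zeros of the derivatives.

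\begin{exmp}
Let $N=2$, $\y=(0,0)$, $\mathcal X_1=[0,1]$ and $\mathcal X_2=[2,3]$. Under the assumptions of Theorem~\ref{thm:main} the equilibrium is unique, but no feasible point has $x_1-y_1=x_2-y_2$.
\end{exmp}

\subsection*{Which EUT Equilibria Survive}

For completeness we recall the companion results~\cite[Propositions 6, 7 and 9]{klb}, which hold for general $a_i$ and $p_i$. They were not used above. The proof is a condensed form of the calculation in~\cite{klb}.

\begin{prop}\label{prop:survive}
Let $\x\in\mathcal X$ satisfy \eqref{eq:EUT}, and let $v_k$ be increasing and differentiable.
\begin{enumerate}
\item If $v_k$ is concave and $x_k=y_k$, then $x_k$ is a best response to $\x_{-k}$ in the PT game.
\item If $v_k$ is strictly concave or strictly convex, $x_k\ne y_k$, and $x_k$ is interior to $\mathcal X_k$, then $\x$ is not a Nash equilibrium of the PT game.
\end{enumerate}
\end{prop}

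\begin{proof}
We have $J_k=\overline J_k-(\xi-\overline\xi)d_k$. With $\x$ fixed, let
$$
f(s)=\E\big[v_k\big(\overline J_k(\x)-(\xi-\overline\xi)s\big)\big].
$$
Then $f'(0)=0$, and \eqref{eq:EUT} and the chain rule give $\partial_k\widetilde J_k(\x)=-f'(d_k)$. In the first case this derivative vanishes, and $\widetilde J_k$ is concave in $x_k$. In the second case $f$ is strictly concave or strictly convex, since $\xi$ is not constant, so $f'(d_k)\ne f'(0)=0$.
\end{proof}

In particular, if all $v_i$ are concave and $\y\in\mathcal X$, then $\y$ remains an equilibrium at $\p=\overline\xi\one$.

\section{Conclusion}

We showed that in the aggregative game of~\cite{klb}, symmetric players with a common price and a common exponential value function all minimize one function. Its strict convexity makes the equilibrium unique, and its symmetry makes the deviations equal when the equilibrium is interior. The factorization \eqref{eq:factor} depends on the exponential form, and we make no uniqueness claim for other value functions.

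\end{document}
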